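# On the Stability of the Closest Zonotope to a Polytope in Hausdorff Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how continuously a nearly closest zonotope can depend on the polytope that it approximates. Consider rules that assign to each polytope in the unit ball of $\mathbb R^d$ a zonotope, of any rank, whose Hausdorff error is within a fixed factor $\Lambda>1$ of the infimum. In the plane such a rule can be Lipschitz. For $d\ge3$ we prove that the best modulus of continuity is $t^{(d+2)/(2d+1)}$, up to logarithmic factors, for every $\Lambda>1$. We also show that the zonoids are a Lipschitz retract of the convex bodies in $\mathbb R^d$ only when $d\le 2$.

&nbsp;

Let $\mathcal Z$ be the set of zonotopes in $\mathbb R^d$, that is, of finite Minkowski sums of segments, with no limit on the number of segments (the rank). Write $d_H$ for the Hausdorff distance and $B$ for the Euclidean unit ball. The least error with which zonotopes approximate a compact convex set $K$ is
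$$e(K)=\inf_{Z\in\mathcal Z}d_H(K,Z).$$
A *rule* is a map $F$ from the polytopes contained in $B$ to $\mathcal Z$. We call it *$\Lambda$-optimal* if $d_H(P,F(P))\le\Lambda e(P)$ for all $P$. Its sensitivity to the input is measured by
$$\omega_F(t)=\sup\{d_H(F(P),F(P')) : d_H(P,P')\le t\}.$$
We ask how small $\omega_F$ can be. In other words, if a polytope moves by $t$, how far must a good zonotopal approximation be allowed to move? The answer is governed by the exponent
$$\alpha=\frac{d+2}{2d+1},$$
which equals $5/7$ in $\mathbb R^3$ and decreases to $1/2$ as $d$ grows.

**Main Theorem.** *Let $d\ge3$ and $\Lambda>1$. There are $c,C>0$, depending on $d$ and $\Lambda$, such that:*

1. *Some $\Lambda$-optimal rule satisfies $\omega_F(t)\le C\,t^\alpha\log^{3/2}(1/t)$ for all $0<t\le1/2$.*
2. *Every $\Lambda$-optimal rule satisfies $\omega_F(t)\ge c\,t^\alpha\log^{-4}(1/t)$ for all sufficiently small $t$.*

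After collecting background in Section 2, we show in Section 3 that there is no such loss in the plane. Section 4 constructs the rule in part 1. In Section 5 we derive a family of linear inequalities satisfied by all zonotopes, and in Section 6 we test a rule against these inequalities on random perturbations of a ball, which proves part 2. Section 7 treats retractions.

## 1. Motivation and Previous Work

Torres [1] studies the minimization of $Z\mapsto d_H(P,Z)$ over zonotopes of a given rank. He develops a local theory in which $Z$ is perturbed while $P$ stays fixed, and bases a descent algorithm on it. In the applications that he lists, such as network pruning, state estimation and order reduction, the polytope comes from data or from an earlier computation. It is therefore natural to perturb $P$ as well.

At fixed rank the problem is non-convex and can have several minimizers, as [1] points out. We let the rank vary, which makes the problem convex in the support function, and we allow a factor $\Lambda$ of slack. Any instability that remains is a property of zonotopes and affects every algorithm.

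We know of no earlier work on this question, but several general results are close to it. Marinov [2] studies the stability of near-best approximation in terms of moduli of convexity and smoothness. Medina [3] constructs Hölder retractions onto compact convex sets that are approximated exponentially well by finite-dimensional sections. The space of all convex bodies is an absolute Lipschitz retract [4, Chapter 1]. Projecting support functions in $L^2$ and applying Vitale's comparison of metrics [5] gives a retraction onto the zonoids with Hölder exponent $2/(d+1)$ on bounded sets, but with no guarantee of near-optimality in $d_H$.

The work closest to part 1 concerns Lipschitz extension from finite sets. The general bounds of Johnson, Lindenstrauss and Schechtman [6] and of Lee and Naor [7] lose roughly the logarithm of the number of points. Naor and Ren [8] reduce the loss to the square root of that logarithm in $L_p$, $p>2$, by localization and induction on scales. We borrow this scheme, and their partitions should also give the exponent $\alpha$ when $\Lambda$ is large. Our inductive step uses entropic smoothing as in Nesterov [9] and Maurey's sampling method [10], and it reaches every $\Lambda>1$. The number of points comes from the sharp rate for approximating zonoids, which is the outcome of work by Bourgain, Lindenstrauss and Milman [11], Matoušek [12] and Siegel [13].

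Our main contribution is part 2. Averaging a nonlinear projection to obtain a linear one goes back to Lindenstrauss [14], and Kalton [15] used concentration of measure to obstruct uniformly continuous sections of quotient maps. Those arguments concern linear subspaces. Support functions of centered zonotopes span a dense subspace of the even continuous functions, so here the obstruction has to come from the positivity of the generating measure.

## 2. Zonotopes and Their Support Functions

Throughout, a *body* is a nonempty compact convex set. The letters $c,C$ denote positive constants that depend only on $d$ unless stated otherwise. The sphere $S=S^{d-1}$ carries its uniform probability measure. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(S)$ and $u\cdot v$ for that of $\mathbb R^d$.

The support function $h_K(u)=\max_{x\in K}x\cdot u$ is additive under Minkowski sums, and $d_H(K,K')=\|h_K-h_{K'}\|_\infty$. The function $e$ is $1$-Lipschitz, and $e(K)\le 1$ for $K\subset B$. A *zonoid* is a body $Z$ with $e(Z)=0$. Equivalently,
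$$h_Z(u)=z\cdot u+\int_S|u\cdot v|\,d\mu(v) \tag{2.1}$$
for a point $z$ and a finite measure $\mu\ge0$. Zonotopes correspond to finitely supported $\mu$, and a polytope that is a zonoid is a zonotope [16, Section 3.5].

Set $\nu=(d-1)/(d+2)$, so that $\alpha=1/(1+\nu)$.

**Proposition 2.1** ([13, Theorem 1]). *For every probability measure $\mu$ on $S$ and every $n\ge1$, there is a probability measure $\mu'$ on at most $n$ points such that $\left|\int|u\cdot v|\,d(\mu-\mu')(v)\right|\le Cn^{-1/(2\nu)}$ for all $u\in S$.*

**Corollary 2.2.** *For $0<\epsilon\le1$ there is a finite set $\mathcal N_\epsilon\subset\mathcal Z$ such that every zonotope in $3B$ is within $\epsilon$ of a member of $\mathcal N_\epsilon$, and*
$$\log|\mathcal N_\epsilon|\le C\epsilon^{-2\nu}\log(2/\epsilon).$$

*Proof.* For a zonotope in $3B$, both $|z|$ and $\mu(S)$ in (2.1) are bounded by a constant. By Proposition 2.1 it is within $\epsilon/2$ of a zonotope with $n\le C\epsilon^{-2\nu}$ generators of bounded length. Round the center and the generators to a grid of mesh $c\epsilon/n$. There are at most $(Cn/\epsilon)^{d(n+1)}$ possible results. ∎

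We also need three standard facts about the space $\Pi_N$ of polynomials of degree at most $N$ on $S$, whose dimension is at most $CN^{d-1}$.

**(H1)** On a great circle, $y\in\Pi_N$ is a trigonometric polynomial of degree at most $N$. Bernstein's inequality bounds its first two derivatives by $N\|y\|_\infty$ and $N^2\|y\|_\infty$. This has two consequences. First, there is a set of at most $CN^{d-1}$ points on which $\max|y|\ge\frac12\|y\|_\infty$ for every $y\in\Pi_N$. Second, $h=\frac12+y$ is a support function whenever $(1+N^2)\|y\|_\infty\le\frac12$, because then $h+h''\ge0$ on every great circle.

**(H2)** The cosine transform $Tg(v)=\int_S|u\cdot v|\,g(u)\,du$ multiplies spherical harmonics of even degree $l$ by a scalar $\lambda_l$, where $\lambda_0>0$ and $|\lambda_l|\ge c(1+l)^{-(d+2)/2}$ [17, Section 3.4].

**(H3)** Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $V_N$ multiply harmonics of degree $l$ by $\chi(l/N)$. Then $\|V_Ng\|_\infty\le C_V\|g\|_\infty$, where $C_V\ge1$ is independent of $N$ [18, Section 2.6]. By Parseval's identity, $\|V_Ng\|_2\le\|g\|_2$ and $\|g-V_Ng\|_2\le\|\nabla g\|_2/N$.

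## 3. The Planar Case

Every centrally symmetric polygon is a zonotope, so in the plane only the center needs to be chosen with care.

**Proposition 3.1.** *For $d=2$ and every $\Lambda>1$ there is a Lipschitz $\Lambda$-optimal rule.*

*Proof.* Let $Z_P=\frac12(P-P)$, whose support function is the even part of $h_P$. Put
$$\phi_P(z)=d_H(P,Z_P+z)=\max_{u\in S}\left|\tfrac12\big(h_P(u)-h_P(-u)\big)-z\cdot u\right|.$$
Comparing odd parts shows that $d_H(P,Z)\ge\phi_P(z)$ for every zonotope $Z$ with center $z$. Hence $e(P)=\min\phi_P$. The function $\phi_P$ is convex and satisfies $|z-z'|\le\phi_P(z)+\phi_P(z')$, so $E_P=\{z:\phi_P(z)\le\Lambda e(P)\}$ is a body.

Let $d_H(P,P')=t>0$, and write $e'=e(P')$ and $w=(\Lambda+1)t$. If $z\in E_P$, then $\phi_{P'}(z)\le\Lambda e'+w$. Let $z'$ minimize $\phi_{P'}$, and set $\lambda=w/((\Lambda-1)e'+w)$. By convexity $z+\lambda(z'-z)\in E_{P'}$, and
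$$\lambda|z-z'|\le\lambda\big((\Lambda+1)e'+w\big)\le\frac{(\Lambda+1)^2}{\Lambda-1}\,t.$$
Thus $P\mapsto E_P$ is Lipschitz. The Steiner point of a body lies in that body and is a Lipschitz function of it [16]. We take $F(P)$ to be $Z_P$ translated by the Steiner point of $E_P$. ∎

## 4. Constructing a Stable Rule

In this section $\Lambda=1+\eta$, where we may assume $0<\eta\le1$, and constants may also depend on $\eta$. We will attach to each body a random nearly closest zonotope whose law varies slowly, and then take the Minkowski average.

We write $\mathrm{KL}$ for relative entropy. It is additive over product measures and satisfies Pinsker's inequality $\|\pi-\pi'\|_1^2\le2\,\mathrm{KL}(\pi\|\pi')$.

**Lemma 4.1.** *Let $z_1,\dots,z_p\in\mathbb R^J$ and $\epsilon>0$. One can assign to each $x\in\mathbb R^J$ a probability vector $\pi(x)\in\mathbb R^p$ so that*
$$\Big\|\sum_i\pi_i(x)z_i-x\Big\|_\infty\le\min_i\|z_i-x\|_\infty+2\epsilon,$$
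$$\mathrm{KL}\big(\pi(x)\|\pi(x')\big)\le\epsilon^{-2}\log(2p)\log(2J)\,\|x-x'\|_\infty^2 .$$

*Proof.* Replace every vector $z$ by $(z,-z)\in\mathbb R^{2J}$, so that its norm is its largest coordinate. Put $a=\epsilon/\log(2p)$ and $b=\epsilon/\log(2J)$. For probability vectors $\pi\in\mathbb R^p$ and $\rho\in\mathbb R^{2J}$, let
$$\Psi(\pi,\rho)=\rho\cdot\Big(\sum_i\pi_iz_i-x\Big)+a\sum_i\pi_i\log\pi_i-b\sum_j\rho_j\log\rho_j .$$
This is strictly convex in $\pi$ and strictly concave in $\rho$. It has a unique saddle point $(\pi,\rho)$, whose entries are positive, and we set $\pi(x)=\pi$. For any probability vector $\pi^*$,
$$\Big\|\sum_i\pi_iz_i-x\Big\|_\infty-\epsilon\le\Psi(\pi,\rho)\le\Psi(\pi^*,\rho)\le\Big\|\sum_i\pi_i^*z_i-x\Big\|_\infty+\epsilon .$$
This proves the first claim.

At the saddle point, $a\log\pi_i+\rho\cdot z_i$ is independent of $i$, and $b\log\rho_j-(\sum_i\pi_iz_i-x)_j$ is independent of $j$. Let $\Delta$ denote the difference between the quantities for $x$ and for $x'$. Pair the differences of these two conditions with $\Delta\pi$ and $\Delta\rho$ respectively, and add. The terms containing the $z_i$ cancel, leaving
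$$a\,\Delta\pi\cdot\Delta\log\pi+b\,\Delta\rho\cdot\Delta\log\rho=-\Delta\rho\cdot\Delta x .$$
Each dot product on the left is a sum of two relative entropies. Pinsker's inequality now gives
$$a\,\mathrm{KL}\big(\pi(x)\|\pi(x')\big)\le\|\Delta\rho\|_1\|\Delta x\|_\infty-b\|\Delta\rho\|_1^2\le\frac{\|\Delta x\|_\infty^2}{4b}.\qquad∎$$

Let $r_j=2^{-j}$, and let $\mathcal K_j$ be the set of bodies $K\subset B$ with $e(K)\le r_j$.

**Proposition 4.2.** *For $j\ge0$ and $K\in\mathcal K_j$ there are finitely supported probability measures $\mu_j^K$ on $\mathcal Z$ such that:*

1. *Every $Z$ in the support of $\mu_j^K$ satisfies $d_H(K,Z)\le e(K)+\eta r_j/4$.*
2. *For $K,K'\in\mathcal K_j$ we have $\|\mu_j^K-\mu_j^{K'}\|_1\le C(j+1)^{3/2}r_j^{-1-\nu}d_H(K,K')$.*

*Proof.* Let $\mu_{-1}^K$ be the point mass at the zonotope $\{0\}$, and proceed by induction on $j$. If $K\in\mathcal K_j$, then every $X$ in the support of $\mu_{j-1}^K$ satisfies $d_H(K,X)\le2r_j$. For each such pair we define a probability measure $\beta^{X,K}$, and then set
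$$\mu_j^K=\sum_X\mu_{j-1}^K(X)\,\beta^{X,K}.$$

Put $\epsilon=\eta r_j/28$. Let $Z_1,\dots,Z_p$ be the members of $\mathcal N_\epsilon$ within $4r_j$ of $X$. They lie in $7B$, and the list does not depend on $K$. By Corollary 2.2, some member of $\mathcal N_\epsilon$ is within $e(K)+2\epsilon\le2r_j$ of $K$, and this member is on the list.

Fix an $(\epsilon/8)$-net of $S$ with $J\le C\epsilon^{1-d}$ points. Evaluating support functions on it determines the distance between a body in $B$ and a body in $7B$ up to an error of $\epsilon$. Apply Lemma 4.1 with $z_i$ and $x$ the vectors of values of $h_{Z_i}$ and $h_K$. The resulting weights $\pi$ satisfy $\|\sum_i\pi_iz_i-x\|_\infty\le e(K)+4\epsilon$.

Draw $q$ zonotopes independently from the list according to $\pi$. Let $\bar Z$ be their Minkowski average and $\sigma^{X,K}$ its law. At each net point, the values of the $h_{Z_i}$ lie in an interval of length $8r_j=224\epsilon/\eta$. By Hoeffding's inequality and a union bound, the choice $q=\lceil C\log(4J)\rceil$ ensures that, with probability at least $1/2$, all $J$ values of $h_{\bar Z}$ are within $\epsilon$ of their means. In that event $d_H(K,\bar Z)\le e(K)+6\epsilon$. Moreover, Lemma 4.1, Pinsker's inequality and Corollary 2.2 give
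$$\begin{aligned}\|\sigma^{X,K}-\sigma^{X,K'}\|_1&\le\epsilon^{-1}\sqrt{2q\log(2p)\log(2J)}\;d_H(K,K')\\&\le C(j+1)^{3/2}r_j^{-1-\nu}d_H(K,K').\end{aligned}\tag{4.1}$$

We remove the unsuccessful samples using the weight
$$w_K(Z)=\min\Big\{1,\ \epsilon^{-1}\big(e(K)+7\epsilon-d_H(K,Z)\big)_+\Big\},$$
which is $(2/\epsilon)$-Lipschitz in $K$. The measure $w_K\sigma^{X,K}$ has mass at least $1/2$, and we let $\beta^{X,K}$ be its normalization. Claim 1 holds because $7\epsilon=\eta r_j/4$. Also
$$\|\beta^{X,K}-\beta^{X,K'}\|_1\le4\|\sigma^{X,K}-\sigma^{X,K'}\|_1+8\epsilon^{-1}d_H(K,K'),$$
so the final bound in (4.1) holds for $\beta$ with a larger constant.

Separating the common part of $\mu_{j-1}^K$ and $\mu_{j-1}^{K'}$ from the remainder, we obtain
$$\|\mu_j^K-\mu_j^{K'}\|_1\le\|\mu_{j-1}^K-\mu_{j-1}^{K'}\|_1+C(j+1)^{3/2}r_j^{-1-\nu}d_H(K,K').$$
The increments grow geometrically in $j$, so summing them proves claim 2. ∎

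**Theorem 4.3.** *There is a $(1+\eta)$-optimal rule with $\omega_F(t)\le Ct^\alpha\log^{3/2}(1/t)$ for $0<t\le1/2$.*

*Proof.* For $x\in(0,1]$, define $\phi_j(x)=(1-|\log_2(1/x)-j-1|)_+$ for $j\ge1$, and $\phi_0=1-\sum_{j\ge1}\phi_j$. This is a partition of unity, and $\phi_j(x)>0$ implies $r_j/4\le x\le r_j$.

If $e(P)=0$, then $P$ is a zonotope and we put $F(P)=P$. Otherwise put
$$\mu^P=\sum_j\phi_j(e(P))\,\mu_j^P,\qquad F(P)=\sum_Z\mu^P(Z)\,Z .$$
The last sum is a finite Minkowski sum, so $F(P)$ is a zonotope. Every $Z$ in the support of $\mu^P$ is within $(1+\eta)e(P)$ of $P$, and hence so is $F(P)$.

Suppose that $d_H(P,P')\le t$ and $e:=e(P)\ge e(P')$. If $e\le2t^\alpha$, the triangle inequality gives $d_H(F(P),F(P'))\le4e+t\le9t^\alpha$.

If $e>2t^\alpha$, then $e(P')\ge e/2$. Only boundedly many indices $j$ contribute to $\mu^P$ or $\mu^{P'}$. For each of them, $r_j$ is comparable to $e$ and the two values of $\phi_j$ differ by at most $Ct/e$. Proposition 4.2 therefore yields
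$$\|\mu^P-\mu^{P'}\|_1\le Ce^{-1-\nu}\,t\log^{3/2}(1/t).$$
All zonotopes in either support are within $3e$ of $P$, and both measures have mass one. It follows that
$$d_H(F(P),F(P'))=\Big\|\sum_Z(\mu^P-\mu^{P'})(Z)\,(h_Z-h_P)\Big\|_\infty\le Ce^{-\nu}\,t\log^{3/2}(1/t).$$
Finally, $e^{-\nu}t\le t^{1-\alpha\nu}=t^\alpha$. ∎

## 5. A Family of Inequalities for Zonotopes

From now on $d\ge3$, and constants again depend only on $d$. If a zonotope is scaled by $\sqrt a$ in one direction, its mean width becomes a sum of terms $\sqrt{b_i+c_ia}$ with $b_i,c_i\ge0$. The derivatives of this function of $a$ alternate in sign. The next lemma turns the sign of the $d$th derivative into a linear inequality that is concentrated near an equator.

**Lemma 5.1.** *For $0<s\le1/2$ there is a smooth even function $\gamma$ on $[-1,1]$ such that the functions $G_\theta(u)=\gamma(\theta\cdot u)$, $\theta\in S$, have the following properties.*

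1. *$TG_\theta\ge0$. Consequently $\langle h_Z,G_\theta\rangle\ge0$ for every zonoid $Z$.*
2. *The number $m=\int_S G_\theta$ satisfies $0\le m\le Cs^{d+1/2}$.*
3. *$\|G_\theta\|_2=1$, $\ \|\nabla G_\theta\|_2\le C/s$, and $|\gamma(x)|\le Cs^{-1/2}(1+|x|/s)^{-d-1}$.*

*Proof.* For a positive definite matrix $\Gamma$, the substitution $u'=\Gamma^{-1}u/|\Gamma^{-1}u|$ gives
$$\lambda_0|\Gamma v|=\int_S|v\cdot\Gamma u'|\,du'=\frac1{\det\Gamma}\int_S|v\cdot u|\,|\Gamma^{-1}u|^{-d-1}\,du .$$
Let $\Gamma$ multiply $\theta$ by $\sqrt a$ and fix $\theta^\perp$. We identify a function of $x\in[-1,1]$ with a function on $S$ by letting $x$ be the inner product with $\theta$. The formula then reads
$$T\rho_a=\lambda_0(1-x^2+ax^2)^{1/2},\qquad\text{where }\ \rho_a(x)=a^{d/2}\big(x^2+a(1-x^2)\big)^{-(d+1)/2}.$$
Let $g=(-1)^{d-1}a^d\,\partial_a^d\rho_a$, evaluated at $a=s^2$. Differentiating the identity shows that
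$$Tg=c\,s^{2d}x^{2d}(1-x^2+s^2x^2)^{1/2-d}\ge0 .$$
If $|x|=\cos\varphi$ with $0\le\varphi\le\pi/2$, then $1-x^2+s^2x^2$ is comparable to $(s+\varphi)^2$. Hence
$$0\le\lambda_0\int_Sg=\int_STg\le Cs^{2d}\int_0^\infty(s+\varphi)^{1-2d}\varphi^{d-2}\,d\varphi\le Cs^d .$$

Next, $w=x^2+s^2(1-x^2)$ is comparable to $(s+|x|)^2$. By the Leibniz rule, $g$ is a linear combination, with coefficients depending only on $d$, of the functions
$$s^{d+2j}(1-x^2)^j\,w^{-(d+1)/2-j},\qquad0\le j\le d.$$
Therefore
$$|g(x)|\le Cs^d(s+|x|)^{-d-1},\qquad|g'(x)|\le Cs^d(s+|x|)^{-d-2}.$$
Since $\rho_a(0)=a^{-1/2}$, we have $|g(0)|=c/s$. The bound on $g'$ shows that $|g|\ge c/(2s)$ on an interval $|x|\le c's$.

The density of $\theta\cdot u$ is proportional to $(1-x^2)^{(d-3)/2}$, which is bounded above, and bounded below near $0$. So on the sphere $\|g\|_2\ge cs^{-1/2}$ and $\|\nabla g\|_2\le Cs^{-3/2}$. The function $\gamma=g/\|g\|_2$ satisfies all the stated estimates. The inequality for zonoids follows from (2.1), because $G_\theta$ is even and $TG_\theta\ge0$. ∎

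Choose $N=\lceil C/s\rceil$ so that $V=V_N$ satisfies $\|G_\theta-VG_\theta\|_2\le1/2$, as (H3) permits. Put
$$f_\theta=VG_\theta,\qquad D=s^{1-d}.$$
The value $f_\theta(u)$ depends only on $\theta\cdot u$. Since $D\ge s^{-2}$, we have
$$\langle f_\theta,G_\theta\rangle\ge\tfrac12,\qquad\|f_\theta\|_2\le1,\qquad\|f_\theta\|_\infty\le CD^{1/4},\qquad\int_S f_\theta=m. \tag{5.1}$$

Let $\theta_1,\dots,\theta_k$ be independent uniform points of $S$. Define kernels on $S\times S$ by
$$\Sigma(u,v)=\sum_{i=1}^kG_{\theta_i}(u)G_{\theta_i}(v),\qquad M=\tfrac1k\,\mathbb E\,\Sigma,\qquad A=\Sigma-kM .$$
The fourth moment bound in the next lemma says that $A$ is spread out over $S\times S$. Its proof uses $d\ge3$: two thin bands around different equators cross in a much smaller set.

**Lemma 5.2.** *If $k\log(1/s)\le D$, then*
$$\int_S\|VM(u,\cdot)\|_2^2\,du\le\frac CD,\qquad\mathbb E\iint A^2\le k,\qquad\mathbb E\iint A^4\le CkD .$$

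*Proof.* By the Funk–Hecke theorem, the operator with kernel $\gamma(u\cdot v)$ multiplies harmonics of degree $l$ by a scalar $\gamma_l$, which is zero for odd $l$. Its composition with $T$ has a nonnegative kernel with row integrals $\lambda_0m$, so $|\lambda_l\gamma_l|\le\lambda_0m$. By (H2), for $l\le2N$,
$$|\gamma_l|\le Cs^{d+1/2}s^{-(d+2)/2}=CD^{-1/2}.$$
The operator with kernel $M$ has multipliers $\gamma_l^2$. The first integral in the lemma is a squared Hilbert–Schmidt norm, so it is at most $\dim\Pi_{2N}\cdot CD^{-2}\le C/D$.

Let $X=G_{\theta_1}(u)G_{\theta_1}(v)$ and $\sigma(u,v)=\mathbb EX^2$. Then $\iint\sigma=1$, and independence gives
$$\mathbb EA^2\le k\sigma,\qquad\mathbb EA^4\le3k^2\sigma^2+16k\,\mathbb EX^4 .$$
This proves the second bound. Also $\iint\mathbb EX^4=\|G_\theta\|_4^8\le\|G_\theta\|_\infty^4\le Cs^{-2}\le CD$. It remains to prove that $\iint\sigma^2\le C\log(1/s)$.

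Let $\varphi\in(0,\pi/2]$ be the angle between the lines spanned by $u$ and $v$. Write $\theta_1=\xi/|\xi|$ with $\xi$ a standard Gaussian vector. The event $|\xi|\le\sqrt{2d}$ is independent of $\theta_1$ and has probability at least $1/2$. The pair $(\xi\cdot u,\xi\cdot v)$ has density at most $1/(2\pi\sin\varphi)$. Hence, for $a,b>0$,
$$\mathbb P\big(|\theta_1\cdot u|\le a,\ |\theta_1\cdot v|\le b\big)\le Cab/\varphi .$$
Lemma 5.1 gives $\gamma(x)^2\le Cs^{-1}\sum_{i\ge0}4^{-i}\mathbf 1\{|x|\le2^is\}$, and so $\sigma\le C/\varphi$. We also have $\sigma\le\|G_\theta\|_\infty^2\le C/s$. Therefore
$$\iint\sigma^2\le C\int_0^{\pi/2}\frac{\varphi^{d-2}}{(s+\varphi)^2}\,d\varphi\le C\log(1/s).\qquad∎$$

## 6. Instability of Near-Optimal Rules

We prove part 2 of the Main Theorem in a stronger form, which allows zonoid outputs, an additive error, and a factor $\Lambda$ that grows as $t\to0$. No continuity or measurability of $F$ is assumed.

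**Theorem 6.1.** *Let $d\ge3$. There are $c,t_0>0$, depending only on $d$, with the following property. Let $0<t<t_0$, $L=\log(1/t)$ and $1\le\Lambda\le t^{-(1-\alpha)/4}$. If $F$ maps the polytopes in $B$ to zonoids and*
$$d_H(P,F(P))\le\Lambda e(P)+t^\alpha/L\quad\text{for all }P,$$
*then $\omega_F(t)\ge c\,\Lambda^{-3}t^\alpha L^{-4}$.*

The plan is to take a random zonoid close to a ball and push it across $k$ random inequalities from Lemma 5.1. The map $F$ has to reverse these pushes, while reproducing the much larger fluctuations of the zonoid itself. We express this as a large correlation between the response of $F$ and the kernel $A$. Since $A$ is spread out, the response can be triggered by a perturbation of small uniform norm.

### 6.1. The random body

Define $s$ by $s^{d+1/2}=C_1t\sqrt L$, where $C_1=C_1(d)\ge1$ is fixed in Lemma 6.2 below. We use the notation of Section 5 for this value of $s$. Then $\sqrt D=(C_1t\sqrt L)^{-(1-\alpha)}$, and so
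$$t\sqrt D\ge c\,t^\alpha L^{-1/4},\qquad t\sqrt{DL}\le s^{(d+2)/2}\le s^{5/2}. \tag{6.1}$$

Let $0<\kappa\le1/2$ be a small constant, to be chosen at the end in terms of $d$. Until then, constants are independent of $\kappa$, $\Lambda$ and $t$, and we assume that $t$ is small in terms of $d$ and $\kappa$. Set
$$k=\Big\lceil\frac{\kappa^2D}{\Lambda^2L^2}\Big\rceil,\qquad\tau=\max\{8m,t\}.$$
Our assumption on $\Lambda$ gives $\Lambda\le D^{1/7}$. Consequently
$$D^{2/3}\le k\le\frac{2\kappa^2D}{\Lambda^2L^2},\qquad\tau\le Ct\sqrt L,\qquad k\tau\le Cs^{3/2}. \tag{6.2}$$
Since $\log(1/s)\le L$, Lemma 5.2 applies.

Let $\mathcal H$ be the space of even functions in $\Pi_{2N}$, with the $L^2$ inner product, and let
$$\mathcal U=\{y\in\mathcal H:\|y\|_\infty\le1/(10N^2)\}.$$
By (H1), each $y\in\mathcal U$ defines a body $K_y\subset B$ with support function $\frac12+y$. By compactness there is a Borel map $y\mapsto P_y$, taking finitely many values among the polytopes in $B$, with $d_H(K_y,P_y)\le t/4$. Define the *residual*
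$$R(y)=h_{F(P_y)}-\tfrac12-y\quad(y\in\mathcal U),\qquad R(y)=0\quad(y\in\mathcal H\setminus\mathcal U).$$
For $y,y'\in\mathcal U$, the hypothesis on $F$, the definition of $\omega_F$ and Lemma 5.1 give, respectively,
$$\|R(y)\|_\infty\le\Lambda\big(e(K_y)+t\big)+t^\alpha/L, \tag{6.3}$$
$$\|R(y)-R(y')\|_\infty\le\omega_F(t)+t\quad\text{if }\|y-y'\|_\infty\le t/2, \tag{6.4}$$
$$\langle R(y),G_\theta\rangle\ge-m/2-\langle y,G_\theta\rangle . \tag{6.5}$$
In particular $\|R(y)\|_\infty\le1/t$ on all of $\mathcal H$.

Let $W$ be a standard Gaussian vector in $\mathcal H$, and let $\tau_1,\dots,\tau_k$ be uniform on $[0,\tau]$. We take these variables and the $\theta_i$ to be mutually independent, and define
$$Y=tW-\sum_{i=1}^k\tau_if_{\theta_i}.$$
For $x\in[0,\tau]$, let $Y_x$ be the same expression with $\tau_1$ replaced by $x$.

**Lemma 6.2.** *Outside an event of probability at most $t^{10}$, we have $Y+v\in\mathcal U$ for all $v\in\mathcal H$ with $\|v\|_\infty\le t$, and*
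$$\|R(Y)\|_\infty\le C\kappa t\sqrt D .$$
*Consequently $(\mathbb E\|R(Y)\|_\infty^2)^{1/2}\le C\kappa t\sqrt D$. The same statements hold for each $Y_x$.*

*Proof.* At each point of $S$, the values of $W$ and $T^{-1}W$ are centered Gaussians. Their variances are at most $CD$ and, by (H2), $Cs^{-2d-1}$. The finite set in (H1) for degree $2N$ has at most $1/t$ points. A union bound shows that, with probability at least $1-t^{10}/2$,
$$\|W\|_\infty\le C\sqrt{DL},\qquad\|T^{-1}W\|_\infty\le Cs^{-d-1/2}\sqrt L=\frac C{C_1t},$$
where $C$ does not depend on $C_1$. Fix $C_1$ so that $C/C_1\le1/(2\lambda_0)$. Then $\frac12+tW$ is the cosine transform of the nonnegative function $\frac1{2\lambda_0}+tT^{-1}W$, so it is the support function of a zonoid.

For fixed $u$, the variables $\tau_if_{\theta_i}(u)/\tau$ are independent. By (5.1), they have means in $[0,m]$, second moments at most $1$, and absolute values at most $CD^{1/4}$. This remains true when $\tau_1$ is replaced by $x$. Bernstein's inequality for sums and (H1) show that, with probability at least $1-t^{10}/2$,
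$$\Big\|\sum_i\tau_if_{\theta_i}\Big\|_\infty\le C\tau\big(km+\sqrt{kL}+D^{1/4}L\big)\le CtL\sqrt k\le\frac{C\kappa t\sqrt D}\Lambda .$$
The last two steps use (6.2).

When both events hold, (6.1) gives $\|Y\|_\infty+t\le Cs^{5/2}\le1/(10N^2)$. This proves the claim about $\mathcal U$. Comparison with the zonoid above gives $e(K_Y)\le C\kappa t\sqrt D/\Lambda$. The remaining terms $\Lambda t$ and $t^\alpha/L$ in (6.3) are at most $\kappa t\sqrt D$ for small $t$, which proves the bound on $R(Y)$. The exceptional event contributes at most $t^8$ to the second moment. ∎

### 6.2. The averaged response

Let $Q(u,v)$ be a bounded random kernel that is even in $v$ and depends only on $\theta_1,\dots,\theta_k$. Then $VQ(u,\cdot)\in\mathcal H$, and we define
$$I(Q)=\frac1t\,\mathbb E\int_SR(Y)(u)\,\big\langle W,VQ(u,\cdot)\big\rangle\,du .$$
This is linear in $Q$. Since $W$ is independent of $Q$, the Cauchy–Schwarz inequality and Lemma 6.2 give
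$$|I(Q)|\le C\kappa\sqrt D\,\Big(\mathbb E\int_S\|VQ(u,\cdot)\|_2^2\,du\Big)^{1/2}. \tag{6.6}$$
We will twice use the Gaussian shift formula: for a bounded Borel function $\Phi$ and $v\in\mathcal H$,
$$\mathbb E\,\Phi(W+v)=\mathbb E\Big[\Phi(W)\exp\big(\langle W,v\rangle-\tfrac12\|v\|_2^2\big)\Big]. \tag{6.7}$$

**Lemma 6.3.** $I(\Sigma)\le-k/4$.

*Proof.* Let $\psi(x)=\mathbb E\langle R(Y_x),G_{\theta_1}\rangle$. Condition on all variables except $W$ and differentiate (6.7). Since $R$ is bounded, $\psi$ is continuously differentiable, with
$$\psi'(x)=-\frac1t\,\mathbb E\big[\langle R(Y_x),G_{\theta_1}\rangle\,\langle W,f_{\theta_1}\rangle\big].$$
The $k$ terms of $\Sigma$ contribute equally to $I(\Sigma)$, and $\tau_1$ is uniform on $[0,\tau]$. Hence
$$I(\Sigma)=-\frac k\tau\int_0^\tau\psi'(x)\,dx=-\frac k\tau\big(\psi(\tau)-\psi(0)\big).$$

The function $Y_0$ is independent of $\theta_1$, and $\mathbb E\,G_{\theta_1}(u)=m$ for every $u$. By Lemma 6.2 and (6.1),
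$$\psi(0)=m\,\mathbb E\int_SR(Y_0)\le m/2 .$$

At the other endpoint we use (6.5). When $Y_\tau\notin\mathcal U$, that inequality fails by at most $\|Y_\tau\|_2$. This event has probability at most $t^{10}$, and $(\mathbb E\|Y_\tau\|_2^2)^{1/2}\le Ct\sqrt D+k\tau\le1$. Therefore
$$\psi(\tau)\ge-m/2-\mathbb E\langle Y_\tau,G_{\theta_1}\rangle-t^5 .$$
By independence and (5.1),
$$-\mathbb E\langle Y_\tau,G_{\theta_1}\rangle=\tau\langle f_\theta,G_\theta\rangle+\tfrac12(k-1)\tau m^2\ge\tau/2 .$$
Thus $\psi(\tau)-\psi(0)\ge\tau/2-m-t^5\ge\tau/4$. ∎

### 6.3. Passing to a perturbation of size $t$

Put $H=D/\sqrt k$. Split $A=A'+A''$, where $A'=A\,\mathbf 1\{|A|\le H\}$. Both parts are even in $v$.

**Lemma 6.4.** $|I(A')|\le2C_VH\,\dfrac{\omega_F(t)+3t}t+C\kappa k$.

*Proof.* Let $b=1/(2C_VH)$ and $v_u=b\,VA'(u,\cdot)\in\mathcal H$. By (H3) and Lemma 5.2,
$$\|v_u\|_2\le\|v_u\|_\infty\le\tfrac12,\qquad\mathbb E\int_S\|v_u\|_2^2\,du\le b^2k .$$
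Write $x_u=\|v_u\|_2^2$ and
$$\Xi_u=\exp\big(\langle W,v_u\rangle-x_u/2\big)-1-\langle W,v_u\rangle .$$
Conditionally on all variables except $W$, the second moment of $\Xi_u$ is $\exp(x_u)-1-x_u\le x_u^2$. Apply (6.7) conditionally for each $u$, and then integrate. This gives
$$tb\,I(A')=\mathbb E\int_S\big[R(Y+tv_u)(u)-R(Y)(u)\big]\,du-\mathbb E\int_SR(Y)(u)\,\Xi_u\,du .$$

By (6.4) and Lemma 6.2, the first term has absolute value at most $\omega_F(t)+t+2t^9$.

In the second term, the exceptional event of Lemma 6.2 contributes at most $t^{-1}t^5$, by Cauchy–Schwarz. Its complement contributes at most
$$C\kappa t\sqrt D\;\mathbb E\int_S|\Xi_u|\,du\le C\kappa t\sqrt D\;\mathbb E\int_Sx_u\,du\le C\kappa t\sqrt D\,b^2k .$$
Now divide by $tb$ and use $b\sqrt D\le\sqrt{k/D}\le1$. ∎

*Proof of Theorem 6.1.* We have $\Sigma=kM+A''+A'$. By (6.6) and Lemma 5.2, $|I(kM)|\le C\kappa k$. The same lemma gives
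$$\mathbb E\iint(A'')^2\le H^{-2}\,\mathbb E\iint A^4\le Ck^2/D.$$
Since $V$ is a contraction on $L^2$, (6.6) also yields $|I(A'')|\le C\kappa k$. Combining these bounds with Lemmas 6.3 and 6.4,
$$\frac k4\le C\kappa k+2C_VH\,\frac{\omega_F(t)+3t}t .$$
Fix $\kappa$ so that $C\kappa\le1/8$. By the definition of $k$ and (6.1),
$$\omega_F(t)+3t\ge\frac{c\,tk^{3/2}}D\ge\frac{c\,t\sqrt D}{\Lambda^3L^3}\ge\frac{c\,t^\alpha}{\Lambda^3L^4}.$$
The right side is at least $c\,t\cdot t^{-(1-\alpha)/4}L^{-4}$, so for small $t$ the term $3t$ can be absorbed. ∎

Theorems 4.3 and 6.1 together prove the Main Theorem.

**Remark 6.5.** The additive term in Theorem 6.1 makes it applicable to solvers of finite accuracy. Suppose that a deterministic method in $\mathbb R^3$ always returns a zonotope with error at most $e(P)+\epsilon$, for a small $\epsilon$. Choose $t$ with $t^{5/7}/\log(1/t)=\epsilon$. Then, up to logarithmic factors, there are two inputs within $\epsilon^{7/5}$ of each other whose outputs are at least $\epsilon$ apart.

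## 7. Retractions onto the Zonoids

One could drop near-optimality and require only that zonotopes be returned unchanged. Even this is incompatible with Lipschitz dependence.

**Corollary 7.1.** *Let $d\ge3$, and let $F$ map the polytopes in $B$ to zonoids, with $F(Z)=Z$ for every zonotope $Z\subset B$. Then for all small $t$,*
$$\omega_F(t)\ge c\,t^{(7d+5)/(8d+4)}/\log(1/t).$$
*Hence there is a Lipschitz retraction from the convex bodies in $\mathbb R^d$ onto the zonoids if and only if $d\le2$.*

*Proof.* Let $Z$ be a zonotope at distance $\epsilon$ from a polytope $P\subset B$. Then $Z'=Z/(1+\epsilon)$ lies in $B$ and is within $2\epsilon$ of $P$. Divide the path $(1-\lambda)P+\lambda Z'$, $0\le\lambda\le1$, into at most $2\epsilon/t+1$ steps of length at most $t$. Using $F(Z')=Z'$ and letting $\epsilon\to e(P)$, we find
$$d_H(P,F(P))\le2\big(1+\omega_F(t)/t\big)e(P)+\omega_F(t).$$

Put $L=\log(1/t)$ and $\Lambda=c_0t^{-(1-\alpha)/4}/L$, where $0<c_0\le1$. For small $t$ we have $\Lambda\ge4$. If $\omega_F(t)\le\Lambda t/4$, the last display shows that Theorem 6.1 applies. It gives $\Lambda t/4\ge c\Lambda^{-3}t^\alpha L^{-4}$, that is, $c_0^4\ge4c$. We choose $c_0$ small enough that this is false. Then $\omega_F(t)>\Lambda t/4$, which is the stated bound because $(3+\alpha)/4=(7d+5)/(8d+4)$.

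This exponent is less than $1$, so no retraction is Lipschitz when $d\ge3$. For $d\le2$, translating $\frac12(K-K)$ by the Steiner point of $K$ is a Lipschitz retraction. ∎

**Remark 7.2.** We have not determined the correct power of the logarithm in the Main Theorem. We also do not know the best Hölder exponent for the maps in Corollary 7.1. Theorem 4.3 and the corollary place it between $(d+2)/(2d+1)$ and $(7d+5)/(8d+4)$.
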